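\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,indentfirst}
\usepackage[utf8]{inputenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon_n}
\newcommand{\done}{\hfill$\square$}

\title{Minimax Nonparametric Estimation of Stage Waiting Times from Cyclic Non-Markov Multi-Stage Models under Stage-Dependent Interval Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stage waiting time distributions when the stage of an individual is recorded only at occasional visits. Stages may be re-entered any number of times, so whole episodes can pass unseen. The transition intensities are bounded but may depend on the entire history. Visits follow a conditional Poisson process and stop at a right censoring time. Both the visit intensity and the censoring hazard depend on the current, unobserved stage through unknown bounded functions of time. No smoothness is assumed. We show that the minimax rate for a waiting time distribution at a point is exactly $(n\log^2 n)^{-1/5}$. The lower bound already holds in a three-stage semi-Markov chain with known visit intensity and no right censoring. Thus cycles, non-Markov dependence, informative visits and dependent censoring together cost only a constant factor. The estimator corrects for unseen episodes by inclusion--exclusion over triples of visits, and locates entry and exit times by augmented fractional observations. We also show that, in a cyclic model, no schedule with a bounded number of visits identifies the waiting time distribution.
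\end{abstract}

\section{Introduction}\label{intro}

The time spent in a stage of a disease is often of more interest than the calendar time at which the stage is reached. Zhang, Qiu and Datta (2025) estimated waiting time distributions, conditional on a prior stage visit, without a Markov or semi-Markov assumption and under right censoring that depends on the current stage. Their data record every transition up to the censoring time. They handle a cyclic model by expanding it into a progressive tree, whose nodes are the possible sequences of stages. Among the problems they leave open are the extension to interval censoring and current status data, and a fuller treatment of models that are not trees.

These two problems are hardest when they occur together. Consider the illness-death model with recovery,
\[
\text{well (0)}\ \rightleftarrows\ \text{ill (1)},\qquad 0\to\text{dead (2)},\qquad 1\to\text{dead (2)} ,
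\]
and suppose that we want the distribution of the length of the first illness. A patient recorded as $0,1,1,0$ at four visits may have had one long illness or two short ones. An earlier illness may have been missed altogether. So the node of the expanded tree is never observed, and we do not even know which transitions to time. In addition, ill patients may visit more often, or drop out sooner, than well ones. The question is whether the waiting time distribution can still be learned without a model for the process, and how fast.

Existing methods for such panel data restrict the process. Kalbfleisch and Lawless (1985) use parametric Markov models. Gu et al.\ (2024) and Gomon and Putter (2024) leave the intensities unspecified but keep the Markov property. The latter authors also exclude loops, arguing that loops rule out consistent nonparametric estimation. Semi-Markov methods that allow cycles use parametric waiting time distributions (Titman and Sharples, 2010; Jackson, 2025). For a three-stage chain, the data are doubly interval-censored (De Gruttola and Lagakos, 1989), and most methods assume that the waiting time is independent of the entry time (see Sun et al., 2004). Groeneboom (2022) obtains a cube-root limit law when the entry time is uniform on a known interval and the exit time is observed. Non-Markov methods cover entry times under current status observation of a progressive model (Anyaso-Samuel and Datta, 2024), and occupation probabilities under right censoring (Datta and Satten, 2002; Maltzahn et al., 2026).

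Visits prompted by the current stage are informative (Gr\"uger et al., 1991). They are usually handled by a joint Markov-type model for the disease and the visits (Lange et al., 2015; Cook and Lawless, 2021). The law of a Cox process determines the law of its random intensity (Kallenberg, 2017), which suggests that identification needs no such model, but this gives no rate. We know of no minimax rate for waiting times with interval-censored entry and exit, even in the three-stage chain.

This paper gives three results.
\begin{enumerate}
\item[(i)] One estimator has error of order $(n\log^2n)^{-1/5}$, uniformly over all multi-stage processes with bounded transition intensities. The visit intensities and censoring hazards are stage-dependent and unknown (Theorem 1).
\item[(ii)] No estimator has a better rate, even in a semi-Markov chain with noninformative visits (Theorem 2).
\item[(iii)] If the number of visits is bounded, by any constant, then waiting times in a cyclic model are not identified (Theorem 3).
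\end{enumerate}
Thus the concern about loops is justified for every bounded schedule. With Poisson visits, even one visit per patient on average, loops do not change the rate.

The main new tool is an exact expansion of a waiting time indicator over sets of triples of time points, each triple testifying to a change of stage. Several other ingredients have a history. We weight by inverse visit intensities, as in Lin et al.\ (2004), and by inverse censoring probabilities with an augmentation term, as in Robins and Rotnitzky (1992). Fractional observations are due to Datta and Satten (2000). Birg\'e (1999) showed that closely spaced visits gain a logarithmic factor for a single event time. Goldenshluger (2016) estimates a duration distribution by differentiating a covariance. Our triples come from a random binary search tree (Seidel and Aragon, 1996), and our product-form truncation follows the sparse grid idea of Smolyak (1963).

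Section \ref{methods} builds the estimator and states its risk bound. Section \ref{lower} states the two negative results, and Section \ref{remarks} discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

\section{Methods}\label{methods}

We first describe the model and the targets. We then construct the three parts of the estimator: weights for visits and censoring, an expansion that recovers the sequence of stages, and estimates of entry and exit times.

\subsection{Notation and definition}

The study period is $[0,1]$ and there are $J$ stages. An individual's path $X$ is a right-continuous step function with transition times $0<\tau_1<\dots<\tau_m<1$. Put $\tau_0=0$ and $\tau_{m+1}=1$. The \emph{route} of $X$ is the sequence $(X(\tau_0),\dots,X(\tau_m))$. Fix $L\ge2$. The model $\mathcal P_L$ consists of all laws satisfying two conditions.

\begin{description}
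\item[(A1)] The process counting the transitions of $X$ has an intensity, with respect to the full history of $X$, that is at most $L$.
\item[(A2)] Given $X$, the potential visit times form a Poisson process with intensity $\lambda_{X(s)}(s)$, and the censoring time $C$ is independent of them with hazard $\lambda^{\rm c}_{X(s)}(s)$. The functions $\lambda_j$ and $\lambda_j^{\rm c}$ are measurable, with $1/L\le\lambda_j\le L$ and $0\le\lambda_j^{\rm c}\le L$.
\end{description}

For each of $n$ independent individuals we observe $\min(C,1)$, the visit times before it, and the stages at those visits. The stage at the censoring time is not observed. If death times are recorded, the analyst can meet (A2) in the death stage by generating artificial visits at rate one.

A \emph{selection rule} assigns to each route either nothing or a pair of indices $0\le p<q\le m$. For fixed $t\in(0,1)$, the target is
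\[
\theta=\E f(X),\qquad f(X)=I[\text{the rule selects a pair }(p,q)\text{, and }\tau_q-\tau_p\le t].
\]
We also estimate $\vartheta=\Pr[\text{route}\in\mathcal E]$ for any set $\mathcal E$ of routes. In the example, the rule may select the beginning and end of the first illness, and $\mathcal E$ may be the routes that include an illness. The waiting time distribution $F_{j|k}(t)$ and cumulative incidence $P_{jj'|k}(t)$ of Zhang et al.\ (2025), for the process stopped at time 1, are ratios $\theta/\vartheta$. Here $j$, $j'$ and $k$ are any nodes of the expanded tree. Since $\mathcal E$ is arbitrary, one may also condition on a stage of the original cyclic model.

Table \ref{tab:notation} collects further notation. The last four rows depend on the unobserved path and appear only in the analysis. Throughout, $n$ is large. The letter $c$ and the symbols $\lesssim$ and $O(\cdot)$ stand for constants that depend only on $(J,L,t)$ and may change from line to line. We use $M^{-0.9}\le\eps$ without comment.

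\begin{table}[htb]
\small\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\eps$ & $(n\log^2n)^{-1/5}$\\
$M$, $I_k$ & $M=\lceil n^{1/4}\rceil$, and the bins $I_k=((k-1)/M,k/M]$, $1\le k\le M$\\
$\nabla A_k$ & $A_k-A_{k-1}$\\
\hline
$W_i$, $G$ & $W_i=\tau_{i+1}-\tau_i$, and $G=\prod_{i=0}^m(3/W_i)$\\
$R(s,u)$ & number of pairs $0\le i,i'\le m$ with $|\tau_{i'}-\tau_i-s|\le u$\\
$x$ & the sequence $x_k=X(k/M)$, $1\le k\le M$\\
$\cD$ & set of $k\in\{1,\dots,M\}$ such that $[(k-2)/M,k/M]$ contains one of $\tau_0,\dots,\tau_m$\\
\hline
\end{tabular}
\end{table}

Note that $|\cD|\le3(m+1)$, and that $X$ is constant on $I_{k-1}\cup I_k$ when $k\notin\cD$. The first lemma says that paths with many short stays are rare. Put $t_*=\min(t,1-t)/3$.

\medskip
{\bf Lemma 1} {\it For each fixed $c_0\ge1$, and all $u>0$ and $|s-t|\le t_*$,
\[
\E[c_0^m G^{0.95}]\lesssim1\qquad\text{and}\qquad \E[c_0^mR(s,uG^{0.9})]\lesssim u ,
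\]
where the constants may also depend on $c_0$.}

\subsection{Weights for visits and censoring}

Split the sample into two halves. The first half is used to estimate $\Lambda_{jk}=\int_{I_k}\lambda_j$ and $\Lambda^{\rm c}_{jk}=\int_{I_k}\lambda^{\rm c}_j$. The at-risk set for $(j,k)$ consists of those seen in stage $j$ during $I_{k-1}$ who have $C>(k-1)/M$. Let $\hat\Lambda_{jk}$ be the fraction of them with a visit in $I_k$, truncated to $[1/(LM),L/M]$. Let $\hat\Lambda^{\rm c}_{jk}$ be the fraction censored in $I_k$, truncated to $[0,L/M]$. If the set is empty, use $1/M$ and $0$.

Now take an individual in the second half. Assign each visit independently and uniformly to one of six groups $g=0,\dots,5$. Let $N^g_{jk}$ count the group $g$ visits in $I_k$ at which the stage is $j$, and put
\[
Z^g_k(j)=\frac{6N^g_{jk}}{\hat\Lambda_{jk}},\qquad
Q=I[C\ge1]\prod_{k=1}^M\Bigl\{1+\sum_j\hat\Lambda^{\rm c}_{jk}Z^5_k(j)\Bigr\}.
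\]
The variable $Z^g_k(j)$ stands in for $I[x_k=j]$, and $Q$ is an inverse probability of censoring weight. Every statistic will be multiplied by $Q$. In the analysis we may therefore define $Z^g$ from the potential visits.

Write $\E_X$ for expectation given the first half and the path $X$ of this individual. Under $\E_X$, the variables $Z^g_k(j)$ and $C$ are independent, and
\begin{equation}\label{Z}
z_k(j):=\E_XZ^g_k(j)=\frac{1}{\hat\Lambda_{jk}}\int_{I_k}\lambda_j(s)I[X(s)=j]\,ds\le L^2,\qquad {\rm Var}_XZ^g_k(j)\lesssim M .
\end{equation}
The error in the weights along the path is measured by
\[
\Delta=M\max_{k\notin\cD}\bigl(|\hat\Lambda_{x_kk}-\Lambda_{x_kk}|+|\hat\Lambda^{\rm c}_{x_kk}-\Lambda^{\rm c}_{x_kk}|\bigr),\qquad \delta=\Delta+(m+1)M^{-0.9},
\]
with $\Delta=0$ if every $k$ lies in $\cD$. Then $\Delta\le2L$. For $k\notin\cD$ we have $z_k(j)=I[x_k=j]\{1+O(\Delta)\}$.

\medskip
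{\bf Lemma 2} {\it For each fixed $c_0\ge1$, $\E[c_0^m\delta^2]\lesssim\eps^2$. Moreover, $|\E_XQ-1|\lesssim\delta$ and $\E_XQ^2\lesssim1$.}

\subsection{Recovering the route}

The \emph{runs} of a sequence of stages are its maximal blocks of equal entries. Its route is obtained by keeping one entry from each run. We look for a small set of positions from which the route of $x$ can be read.

Add end markers at positions $0$ and $M+1$, carrying a label that is not a stage. Starting from the markers, reveal positions $1,\dots,M$ in a uniformly random order. When position $a$ is revealed, record the triple $(a_-,a,a_+)$, where $a_-$ and $a_+$ are its nearest revealed neighbors. Let $\cT$ be the set of $M$ recorded triples. A triple is a \emph{witness} for $x$ if
\[
x_a\notin\{x_{a_-},x_{a_+}\}.
\]
Let $\Sigma(x)$ be the set of witnesses in $\cT$. In the example, the stages $0,1,0$ on a triple testify to an illness, and $1,0,1$ testify to a recovery.

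For a set $S$ of triples, let $V(S)$ be the set of positions that occur in it, markers excluded. Define
\[
\pi(S)=\Pr[S\subset\cT],\qquad \rho(S)=\prod_{(a_-,a,a_+)\in S}\frac{M+1}{a_+-a_-}\ \ge1 .
\]
These numbers do not depend on the data or on the model. A \emph{pattern} is a pair $(S,y)$, where $\pi(S)>0$ and $y$ assigns stages to $V(S)$ so that every triple of $S$ is a witness. A \emph{grid sample} of $X$ is a sequence $x'_k=X(s_k)$ with $s_k\in I_k$. A pattern is \emph{compatible} if $y$ agrees with some grid sample on $V(S)$.

\medskip
{\bf Lemma 3} {\it The following hold, the first two for every order of revelation.
\begin{enumerate}
\item[(a)] For every sequence $x$, the set $V(\Sigma(x))$ meets every run of $x$.
\item[(b)] For every grid sample $x'$ of $X$, $|\Sigma(x')|\le m+1$ and $\rho(\Sigma(x'))\le G$.
\item[(c)] For every $S$, $\pi(S)M^{|V(S)|}\le8^{|S|}\rho(S)^3$.
\item[(d)] For every $V$, at most $8^{|V|}$ sets $S$ have $\pi(S)>0$ and $V(S)=V$.
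\end{enumerate}}

By (a), the route can be read from the witnesses. We cannot verify that a set contains \emph{all} the witnesses, since that requires seeing every bin. We can verify that a given small set consists of witnesses. Inclusion--exclusion reduces the first task to the second.

\subsection{Fractional estimates of entry and exit}

Take a set $S'$ of triples and stages $y$ on $V(S')$. Read the route of $y$ and apply the selection rule. If it selects nothing, the quantities $F$ and $\hat F_h$ below are set to zero. Suppose it selects $(p,q)$, with runs numbered from $0$.

Let $k_+$ be the first position of $V(S')$ in run $p$, and let $j=y_{k_+}$. Let $k_-$ be the preceding position in $V(S')\cup\{0\}$. For an array $w=(w_k(j'))$ and an integer $k$, define
\[
\bigl(A_k[w],\bar A_k[w]\bigr)=
\begin{cases}
(0,1),&k\le k_-,\\
\bigl(w_k(j),\ \sum_{j'\ne j}w_k(j')\bigr),&k_-<k<k_+,\\
(1,0),&k\ge k_+.
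\end{cases}
\]
Define $B$ and $\bar B$ in the same way from run $q$. We identify a sequence $x$ with the array $I[x_k=j']$.

Fix a twice continuously differentiable $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Put $\phi_h(r)=\phi((r/M-t)/h)$ for $h>0$, and $\phi_0(r)=I[r\le tM]$. Set
\[
\cB_h(A,B)=\sum_{k,l}\phi_h(l-k)\nabla A_k\nabla B_l,\qquad F(S',x)=\cB_0(A[x],B[x]),
\]
where the stages $y$ in $F(S',x)$ are those of $x$.

Suppose $S'=\Sigma(x)$. By Lemma 3(a), the rule is then applied to the true route of $x$. Also $A[x]$ and $B[x]$ are unit steps at the first positions $\sigma_p$ and $\sigma_q$ of runs $p$ and $q$. Hence $F(\Sigma(x),x)$ equals
\[
f_M(x)=I[\text{the rule selects a pair }(p,q)\text{ for }x\text{, and }\sigma_q-\sigma_p\le tM].
\]
Apply M\"obius inversion on the subsets of $\Sigma(x)$, and average over the order of revelation. This gives the exact expansion
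\begin{equation}\label{expansion}
f_M(x)=\sum_{S:\ (S,x|_{V(S)})\text{ is a pattern}}\pi(S)\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(S',x).
\end{equation}

To estimate $F$, let $\omega_d=1/(Hd)$ for integers $M^{0.9}\le d\le M^{0.95}$, and $\omega_d=0$ otherwise. The constant $H\asymp\log n$ makes these weights sum to one. Define fractional observations from visits shortly before bin $k$:
\[
\psi_k=\sum_d\omega_dA_{k-d}[Z^2],\qquad \bar\psi_k=\sum_d\omega_d\bar A_{k-d}[Z^2].
\]
Then correct them using the visits in bin $k$:
\begin{equation}\label{Ahat}
\hat A_k=\psi_k+\bigl\{A_k[Z^1]\bar\psi_k-\bar A_k[Z^1]\psi_k\bigr\}.
\end{equation}
If $Z^1$ and $Z^2$ are replaced by $x$, then (\ref{Ahat}) equals $A_k[x]$ exactly. The correction vanishes unless a transition is nearby, which yields the logarithmic gain. Define $\hat B$ in the same way from groups 3 and 4, and put
\[
\hat F_h(S',y)=\cB_h(\hat A,\hat B).
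\]

{\bf Lemma 4} {\it Let $x'$ be a grid sample of $X$ that agrees with $y$ on $V(S')$, and let $\eps\le h\le1$. Then
\begin{align}
|\E_X\hat F_h(S',y)-F(S',x')|&\lesssim(m+1)\delta+\delta^2/h+R(t,3h),\label{mean}\\
\E_X\hat F_h(S',y)^2&\lesssim(m+1)^4M^{0.3}h^{-2}+\frac{\bar R(3h)}{h^4\log^2n}.\label{second}
\end{align}
Here $\bar R(u)$ is the average of $R(s,u)$ over a distribution of $s$ on $[t-t_*,t+t_*]$ that depends only on $n$ and $t$.}

\subsection{The estimator and its risk}

Give each pattern its own bandwidth, $h(S)=\eps\,\rho(S)^{0.9}$. For an individual in the second half, define
\begin{equation}\label{Theta}
\Theta=\sum_{\substack{\text{patterns }(S,y)\\ h(S)\le1}}\pi(S)\prod_{k\in V(S)}Z^0_k(y_k)\sum_{S'\subset S}(-1)^{|S\setminus S'|}\hat F_{h(S)}(S',y).
\end{equation}
Only patterns displayed by the individual's own visits contribute. The estimator $\hat\theta$ is the average of $Q\Theta$ over the second half, truncated to $[0,1]$. To obtain $\hat\vartheta$, replace $\hat F_{h(S)}(S',y)$ by the indicator that the route of $y$ on $V(S')$ lies in $\mathcal E$. Averaging over the random assignment to groups removes that randomization and does not increase the risk.

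\medskip
{\bf Theorem 1} {\it For every $t\in(0,1)$, every selection rule and every set $\mathcal E$ of routes,
\[
\sup_{\mathcal P_L}\E\bigl(|\hat\theta-\theta|+|\hat\vartheta-\vartheta|\bigr)\le c\,(n\log^2n)^{-1/5},
\]
where $c$ depends only on $J$, $L$ and $t$.}

\medskip
{\bf Corollary 1} {\it Suppose that the rule selects only on routes in $\mathcal E$, and that $\vartheta>0$. Then $\min(1,\hat\theta/\hat\vartheta)$, taken as $1$ when $\hat\vartheta=0$, estimates $\theta/\vartheta$ with expected absolute error at most $c\eps/\vartheta$. In particular, this applies to $F_{j|k}(t)$ and $P_{jj'|k}(t)$.}

\medskip
The reason that cycles do not change the rate is as follows. A stay of length $\ell$ has probability of order $\ell$, and three visits witness it with probability of order $\ell^3$. Timing a waiting period to accuracy $h$ costs variance of order $h^{-3}$, apart from logarithms. When a short stay is present, we can afford a bandwidth larger by almost $1/\ell$, because such paths are rare. The variance saved by the larger bandwidth pays for detecting the stay. Lemma 3(b) matches witnesses to distinct stays, so the argument applies to any number of nested or adjacent short stays at once. Web Appendices A--D give the proofs.

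\section{Lower Bounds}\label{lower}

Fix a node $(s_0,\dots,s_p)$ of the expanded tree with $p\ge1$, and a next stage $s_{p+1}$. Consider
\begin{equation}\label{node}
\theta=\Pr[\text{the route begins with }(s_0,\dots,s_{p+1})\text{, and }\tau_{p+1}-\tau_p\le t].
\end{equation}
Let $\mathcal P^0\subset\mathcal P_L$ be the submodel in which the process follows this sequence with independent waiting times and then stops, $\lambda_j\equiv1$, and $\lambda^{\rm c}_j\equiv0$. For $p=1$ and distinct stages, this is the three-stage semi-Markov chain.

\medskip
{\bf Theorem 2} {\it For every $t\in(0,1)$, the target (\ref{node}) satisfies
\[
\liminf_{n\to\infty}\ (n\log^2n)^{1/5}\inf_{\tilde\theta}\sup_{\mathcal P^0}\E|\tilde\theta-\theta|>0 ,
\]
where the infimum is over all estimators. Hence the minimax risk is of exact order $(n\log^2n)^{-1/5}$ over every model between $\mathcal P^0$ and $\mathcal P_L$.}

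\medskip
The two laws used in the proof give the same probability of reaching each node up to $(s_0,\dots,s_p)$. So the bound also applies to the conditional quantities in Corollary 1.

The expansion (\ref{expansion}) uses patterns of every size, and hence individuals with arbitrarily many visits. The next result shows that this cannot be avoided. A \emph{schedule with at most $K$ visits} chooses each visit time, possibly at random, from the earlier visit times and the stages recorded at them. Current status data correspond to $K=1$.

\medskip
{\bf Theorem 3} {\it Consider the model $0\rightleftarrows1$ started in stage $0$. For every $K$ and $t\in(0,1)$, there are two laws satisfying (A1) with $L=2$ that have different values of $\Pr[m\ge2,\ \tau_2-\tau_1\le t]$, but give the same distribution of the data under every schedule with at most $K$ visits.}

\medskip
Both theorems are proved in Web Appendix E.

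\section{Concluding Remarks}\label{remarks}

Under (A1) and (A2), the difficulty of estimating a waiting time distribution from panel data comes from timing one entry and one exit. Unseen episodes, dependence on the past, and stage-dependent observation affect only the constant. In particular, the semi-Markov assumption does not improve the rate. For study design, Theorems 1 and 3 show that a variable number of irregular visits can reveal features that no fixed number of visits can.

The results have limits. They concern the process up to a finite horizon and a fixed value of $t$. The weights use the bound $L$. Visit intensities that depend on an unobserved frailty, beyond the current stage, are not covered. The constants are not optimized and may be very large, and we have not studied the estimator numerically. It establishes the optimal rate, and we do not claim that it performs well at clinical sample sizes. A limit distribution, and whether a penalized likelihood estimator attains the same rate, remain open.

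\newpage
\begin{center}{\bf\Large References}\end{center}
\begin{description}
\item[] Andersen, P.K., Borgan, \O., Gill, R.D., and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. New York: Springer.
\item[] Anyaso-Samuel, S., and Datta, S. (2024). Nonparametric estimation of a state entry time distribution conditional on a ``past'' state occupation in a progressive multistate model with current status data. arXiv:2405.05781.
\item[] Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. {\it Mathematical Methods of Statistics} {\bf 8}, 285--298.
\item[] Cook, R.J., and Lawless, J.F. (2021). Independence conditions and the analysis of life history studies with intermittent observation. {\it Biostatistics} {\bf 22}, 455--481.
\item[] Datta, S., and Satten, G.A. (2000). Estimating future stage entry and occupation probabilities in a multistage model based on randomly right-censored data. {\it Statistics \& Probability Letters} {\bf 50}, 89--95.
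\item[] Datta, S., and Satten, G.A. (2002). Estimation of integrated transition hazards and stage occupation probabilities for non-Markov systems under dependent censoring. {\it Biometrics} {\bf 58}, 792--802.
\item[] De Gruttola, V., and Lagakos, S.W. (1989). Analysis of doubly-censored survival data, with application to AIDS. {\it Biometrics} {\bf 45}, 1--11.
\item[] Goldenshluger, A. (2016). Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue. {\it Advances in Applied Probability} {\bf 48}, 1117--1138.
\item[] Gomon, D., and Putter, H. (2024). Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops. arXiv:2409.07176.
\item[] Groeneboom, P. (2022). Nonparametric estimation of the incubation time distribution. arXiv:2205.04399.
\item[] Gr\"uger, J., Kay, R., and Schumacher, M. (1991). The validity of inferences based on incomplete observations in disease state models. {\it Biometrics} {\bf 47}, 595--605.
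\item[] Gu, Y., Zeng, D., Heiss, G., and Lin, D.Y. (2024). Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data. {\it Biometrika} {\bf 111}, 971--988.
\item[] Jackson, C. (2025). Stable and practical semi-Markov modelling of intermittently-observed data. arXiv:2508.20949.
\item[] Kalbfleisch, J.D., and Lawless, J.F. (1985). The analysis of panel data under a Markov assumption. {\it Journal of the American Statistical Association} {\bf 80}, 863--871.
\item[] Kallenberg, O. (2017). {\it Random Measures, Theory and Applications}. Cham: Springer.
\item[] Lange, J.M., Hubbard, R.A., Inoue, L.Y.T., and Minin, V.N. (2015). A joint model for multistate disease processes and random informative observation times, with applications to electronic medical records data. {\it Biometrics} {\bf 71}, 90--101.
\item[] Last, G., and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
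\item[] Lin, H., Scharfstein, D.O., and Rosenheck, R.A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. {\it Journal of the Royal Statistical Society B} {\bf 66}, 791--813.
\item[] Maltzahn, N.N., Luk\'ats, G.D., and R\o ysland, K. (2026). Robust estimation of occupation probabilities for coarsened multistate processes. arXiv:2606.27952.
\item[] Robins, J.M., and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In {\it AIDS Epidemiology: Methodological Issues}, 297--331.
\item[] Seidel, R., and Aragon, C.R. (1996). Randomized search trees. {\it Algorithmica} {\bf 16}, 464--497.
\item[] Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. {\it Soviet Mathematics Doklady} {\bf 4}, 240--243.
\item[] Sun, J., Lim, H.-J., and Zhao, X. (2004). An independence test for doubly censored failure time data. {\it Biometrical Journal} {\bf 46}, 503--511.
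\item[] Titman, A.C., and Sharples, L.D. (2010). Semi-Markov models with phase-type sojourn distributions. {\it Biometrics} {\bf 66}, 742--752.
\item[] Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. New York: Springer.
\item[] Zhang, X., Qiu, P., and Datta, S. (2025). Conditional-marginal nonparametric estimation for stage waiting times from multi-stage models under dependent right censoring. arXiv:2504.17089.
\end{description}

\newpage
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Web Appendix A}

We use two standard consequences of (A1) (Andersen et al., 1993, Section II.7). On $\{m=r\}$, the transition times have a joint sub-density at most $L^r$. Given the history at a stopping time, the probability of no transition in the next $u$ time units is at least $e^{-Lu}$.

\subsubsection*{Proof of Lemma 1}

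Let $\beta=0.05$. For every nonnegative function $\varphi$ of $(W_0,\dots,W_r)$, the density bound gives
\[
\E[c_0^mG^{0.95}\varphi;\ m=r]\le3(3c_0L)^r\,\frac{\Gamma(\beta)^{r+1}}{\Gamma((r+1)\beta)}\,\E_{\rm Dir}\varphi ,
\]
where $\E_{\rm Dir}$ refers to the Dirichlet law with $r+1$ parameters equal to $\beta$. The coefficient decays faster than any exponential in $r$. Taking $\varphi=1$ and summing proves the first claim.

Under the Dirichlet law, $\tau_{i'}-\tau_i$ with $0\le i<i'\le r$ has a beta distribution. Its parameters are at least $\beta$ and have sum $(r+1)\beta$. Restricting the beta integral to $[1/3,2/3]$ shows that the normalizing constant is at least $3^{-r-2}$. So the density is at most $c\,3^r$ on $[t_*,1-t_*]$. If $u\le t_*$, then $[s-u,s+u]$ lies in this interval, and $\E_{\rm Dir}R(s,u)\lesssim(r+1)^23^ru$. If $u>t_*$, the same bound follows from $R\le(r+1)^2$. Therefore $\E[c_0^mG^{0.95}R(s,u)]\lesssim u$ for all $u>0$.

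Finally, split according to $2^i\le G<2^{i+1}$ to obtain
\[
R(s,uG^{0.9})\le\sum_{i\ge0}2^{-0.95i}\,G^{0.95}R(s,2^{0.9(i+1)}u).
\]
Multiplying by $c_0^m$ and taking expectations gives a bound of order $u\sum_i2^{-0.05i}$. \done

\subsubsection*{Proof of Lemma 2}

Let $T_j$ be the first time in stage $j$, and let $q_j(s)=\Pr[T_j\le s]$. Then $\Pr[X(s)=j]\ge e^{-L}q_j(s)$. Fix $j$ and $k\ge3$, put $q=q_j((k-2)/M)$, and let $\mathcal R$ be the event that an individual is in the at-risk set for $(j,k)$. By (A2),
\[
\Pr[\mathcal R\mid X]\asymp\int_{I_{k-1}}I[X(s)=j]\,ds .
\]
Hence $\Pr[\mathcal R]\gtrsim q/M$. Given $X(s)=j$, a transition in $(s,s+2/M]$ has probability at most $2L/M$. So, given $\mathcal R$, the path equals $j$ throughout $I_k$ with probability $1-O(1/M)$.

Given $X$ and $\mathcal R$, the probability of an observed visit in $I_k$ is at most $L/M$. It equals $\Lambda_{jk}+O(M^{-2})$ if $X=j$ throughout $I_k$. Thus, given $\mathcal R$ alone, it equals $\Lambda_{jk}+O(M^{-2})$. The same argument applies to censoring in $I_k$.

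Suppose $M^2q\ge\log n$. Since $n\asymp M^4$, Chernoff's bound shows that the at-risk set has size $r\gtrsim M^3q$ with probability $1-O(n^{-2})$. Given $r$, Bernstein's inequality shows that each fraction is within $c\{\sqrt{\log n/(rM)}+\log n/r\}$ of its mean with probability $1-O(n^{-2})$. Truncation does not increase the error. If $M^2q<\log n$, we use only the truncation. A union bound now shows that, with probability $1-O(1/n)$, for all $j$ and $k\ge3$,
\[
M^2\bigl(|\hat\Lambda_{jk}-\Lambda_{jk}|+|\hat\Lambda^{\rm c}_{jk}-\Lambda^{\rm c}_{jk}|\bigr)^2\lesssim\min\Bigl\{1,\frac{\log n}{M^2q_j((k-2)/M)}\Bigr\}.
\]
If $k\notin\cD$ and $x_k=j$, then $k\ge3$ and $T_j\le(k-2)/M$. Also $\Pr[T_j\le1,\ q_j(T_j)\le u]\le u$ for all $u$. It follows that
\[
\E\Delta^2\lesssim\frac1n+J\int_0^1\min\Bigl\{1,\frac{\log n}{M^2u}\Bigr\}du\lesssim\frac{\log^2n}{M^2}.
\]
Since $\Delta$ is bounded and $m$ has all exponential moments, H\"older's inequality gives $\E[c_0^m\Delta^2]\lesssim(\E\Delta^2)^{0.95}\lesssim M^{-1.8}$. Hence $\E[c_0^m\delta^2]\lesssim M^{-1.8}\le\eps^2$.

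For the claims about $Q$, put $b_k=\sum_j\hat\Lambda^{\rm c}_{jk}z_k(j)$ and $b'_k=\int_{I_k}\lambda^{\rm c}_{X(s)}(s)\,ds$. Then $\E_XQ=\prod_k(1+b_k)e^{-b'_k}$. Both $b_k$ and $b'_k$ are $O(1/M)$, and they differ by $O(\Delta/M)$ when $k\notin\cD$. So $\log\E_XQ$ is both $O(1)$ and $O(\Delta+(m+1)/M)$, which gives $|\E_XQ-1|\lesssim\delta$. By (\ref{Z}), each of the $M$ independent factors in $Q$ has second moment $1+O(1/M)$. Hence $\E_XQ^2\lesssim1$. \done

\subsection*{Web Appendix B}
\subsubsection*{Proof of Lemma 3}

(a) We show by induction that every run of the revealed subsequence, markers excluded, contains a position of a recorded witness. If the new triple is not a witness, its center joins the run of a neighbor and splits no run. If it is a witness, its center forms a new run. It may also split one old run into two parts. These parts contain $a_-$ and $a_+$, so the property is preserved.

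(b) Extend $X$ outside $[0,1]$ by the marker label, with $s_0\in(-1/M,0)$ and $s_{M+1}\in(1,1+1/M)$. The extended path jumps at $\tau_0,\dots,\tau_{m+1}$. Its bounded stays have lengths $W_0,\dots,W_m$.

The intervals $(a_-,a_+)$ of two triples in $\cT$ are either disjoint, or one lies on one side of the center of the other. Take a witness $(a_-,a,a_+)$ for $x'$. Suppose $r$ witnesses, including itself, lie within $[a_-,a_+]$. Count the changes of label between consecutive revealed positions in $[a_-,a_+]$. Just after $a$ is revealed, this count is 2. It never decreases, and each further witness raises it by at least one. So the extended path has at least $r+1$ jumps in $[s_{a_-},s_{a_+}]$, and this interval contains at least $r$ whole stays.

Process the witnesses in order of increasing length, and assign to each an unused stay inside its interval. This is possible because at most $r-1$ of the stays there have been used. The assignment is injective, so $|\Sigma(x')|\le m+1$. Since $a_+-a_-\ge2$, the assigned stay has length
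\[
W\le\frac{a_+-a_-+1}{M}\le\frac{3(a_+-a_-)}{M+1}.
\]
Multiplying these inequalities, and using $3/W_i\ge1$ for unassigned stays, gives $\rho(\Sigma(x'))\le G$.

(c) Assume $\pi(S)>0$. List the triples of $S$ in order of nonincreasing length $\ell_i=a_+-a_-$. Call a position of the $i$th triple \emph{new} if it is neither a marker nor a position of an earlier triple. The center is always new. So the number $d_i$ of new positions is $1$, $2$ or $3$, and $\sum_id_i=|V(S)|$.

Let $U_i$ consist of the positions strictly between the ends of the $i$th triple, together with its new ends. Then $|U_i|=\ell_i+d_i-2$. Let $E_i$ be the event that the new positions are the first $d_i$ elements of $U_i$ to be revealed. If $S\subset\cT$, then every $E_i$ occurs.

For $i'>i$, the set $U_{i'}$ is either disjoint from $U_i$ or contained in the set $U_i^\circ$ obtained by removing the new positions from $U_i$. In a uniform order, $E_i$ is independent of the pair of relative orders on $U_i^\circ$ and on the complement of $U_i$. Hence $E_i$ is independent of all the later events jointly. Since $\ell_i\ge2$,
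\[
\pi(S)\le\prod_i\binom{\ell_i+d_i-2}{d_i}^{-1}\le\prod_i\Bigl(\frac2{\ell_i}\Bigr)^{d_i}.
\]
Thus $\pi(S)M^{|V(S)|}\le\prod_i\{2(M+1)/\ell_i\}^{d_i}\le8^{|S|}\rho(S)^3$.

(d) Suppose $S\subset\cT$ and $V(S)=V$. Reveal only the positions in $V$, in the induced order. This produces $|V|$ triples, which include all those of $S$. They are determined by the resulting binary search tree on $V$. There are at most $4^{|V|}$ such trees, and at most $2^{|V|}$ subsets of triples for each. \done

\subsection*{Web Appendix C}
\subsubsection*{Proof of Lemma 4}

Assume the rule selects a pair, as otherwise there is nothing to prove. Write $A=A[x']$ and $B=B[x']$. These sequences take values in $\{0,1\}$. The difference $\nabla A_k$ vanishes for $k\notin\cD$. Indeed, $A_k=I[x'_k=j]$ for $\max(k_-,1)\le k\le k_+$, the sequence is constant on either side of $[k_-,k_+]$, and $1\in\cD$. The same holds for $B$. Also $\hat A-A$ and $\hat B-B$ are supported in $[1,2M]$.

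For sequences $\xi,\xi'$ supported in $[1,2M]$, summation by parts gives
\begin{equation}\label{parts}
\cB_h(\xi,B)=\sum_{k,l}\xi_k\nabla\phi_h(l-k)\nabla B_l,\qquad \cB_h(\xi,\xi')=\sum_{k,l}\xi_kK_{kl}\xi'_l ,
\end{equation}
where $K_{kl}=-\nabla^2\phi_h(l-k+1)$ for $1\le k,l\le2M$. There is a symmetric formula for $\cB_h(A,\xi')$. We have $|\nabla\phi_h|\lesssim(hM)^{-1}$ and $|K_{kl}|\lesssim(hM)^{-2}$, and both vanish unless $|(l-k)/M-t|\le2h$. Each $k\in\cD$ lies in $[M\tau_i,M\tau_i+2]$ for some $i$, and $hM\ge2$. So, for every $s$,
\begin{equation}\label{pairs}
\#\{(k,l)\in\cD^2:\ |(l-k)/M-s|\le2h\}\le9R(s,3h).
\end{equation}

{\it Mean.} The sequences $A[z]-A$ and $\bar A[z]-(1-A)$ are bounded, and are $O(\Delta)$ outside $\cD$. Since $\max_d\omega_d\le M^{-0.9}$, their convolutions with $\omega$ are $O(\delta)$. Groups 1 and 2 are independent, and (\ref{Ahat}) is exact for the array $x'$. Therefore $\xi=\E_X\hat A-A$ satisfies
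\[
|\xi_k|\lesssim\min\{1,\ \delta+I[k\in\cD]\}.
\]
The same holds for $\xi'=\E_X\hat B-B$. As $\hat A$ and $\hat B$ are independent, $\E_X\hat F_h=\cB_h(A+\xi,B+\xi')$. By (\ref{parts}) and (\ref{pairs}),
\begin{align*}
|\cB_h(A,B)-\cB_0(A,B)|&\lesssim R(t,3h),\\
|\cB_h(\xi,B)|+|\cB_h(A,\xi')|&\lesssim|\cD|\delta+R(t,3h),\\
|\cB_h(\xi,\xi')|&\lesssim\delta^2/h+|\cD|\delta+R(t,3h).
\end{align*}
This proves (\ref{mean}). Since $\delta\lesssim m+1$ and $|F|\le|\cD|^2$, it also gives $|\E_X\hat F_h|\lesssim(m+1)^2/h$.

{\it Covariance of $\hat A$.} Let $Y_k$ be $O(M)$ independent variables with bounded means and variances $O(M)$. By the Cauchy--Schwarz inequality, $\E(\sum b_kY_k)^2\lesssim M\sum b_k^2$. Applying this twice, for two independent families, gives $\E(\sum b_{ki}Y_kY'_i)^2\lesssim M^2\sum b_{ki}^2$.

Let $\chi_{kd}$ indicate that $[k-d,k]$ meets $\cD$. If $\chi_{kd}=0$, then almost surely
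\[
A_k[Z^1]\bar A_{k-d}[Z^2]=\bar A_k[Z^1]A_{k-d}[Z^2]=0 .
\]
To see this, note that $A_k=A_{k-d}$. For $i\notin\cD$, $A_i=0$ forces $A_i[Z^g]=0$, and $A_i=1$ forces $\bar A_i[Z^g]=0$.

Apply the bilinear bound to the correction in (\ref{Ahat}), and independence across bins to $\psi$. In the order of positive semidefinite matrices, this gives
\begin{equation}\label{cov}
{\rm Cov}_X(\hat A)\preceq cM\{{\rm diag}(v)+\Omega\Omega^{\sf T}\},\qquad v_k=M\sum_d\omega_d^2\chi_{kd},
\end{equation}
where $\Omega=(\omega_{k-i})$ has rows $1\le k\le2M$ and columns $1\le i\le M$. The same bound holds for $\hat B$. The operator norm of $\Omega$ is at most one, and $v_k\le M^{0.1}$. Put $\nu_r=M\sum_{d\ge r}\omega_d^2$ for $r\ge0$, and $\nu_r=0$ for $r<0$. Then
\begin{equation}\label{nu}
v_k\le\sum_{k'\in\cD}\nu_{k-k'},\qquad \sum_r\nu_r=M\sum_d(d+1)\omega_d^2\lesssim\frac M{\log n}.
\end{equation}

{\it Second moment.} Let $\eta=\hat A-\E_X\hat A$ and $\eta'=\hat B-\E_X\hat B$. Then
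\[
\hat F_h=\E_X\hat F_h+\cB_h(\eta,B+\xi')+\cB_h(A+\xi,\eta')+\eta^{\sf T}K\eta'.
\]
The second and third terms are linear forms with $2M$ coefficients. By (\ref{parts}), each coefficient is $O((m+1)/(hM))$. By (\ref{cov}), each form has variance $O((m+1)^2M^{0.1}h^{-2})$.

The last term has second moment ${\rm tr}\{K^{\sf T}{\rm Cov}_X(\hat A)K\,{\rm Cov}_X(\hat B)\}$. By (\ref{cov}), this is at most a constant times
\[
M^2\sum_{k,l}K_{kl}^2v_kv_l+M^{2.1}\bigl(\|K\Omega\|_F^2+\|\Omega^{\sf T}K\|_F^2\bigr),
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_d|\nabla\omega_d|\le2M^{-0.9}$, one more summation by parts shows that the entries of $K\Omega$ and $\Omega^{\sf T}K$ are $O((hM)^{-1}M^{-0.9})$. These two matrices therefore contribute $O(M^{0.3}h^{-2})$. By (\ref{pairs}) and (\ref{nu}), the remaining sum satisfies
\[
M^2\sum_{k,l}K_{kl}^2v_kv_l\lesssim\frac{M^2}{(hM)^4}\sum_{r,r'}\nu_r\nu_{r'}R\Bigl(t+\frac{r-r'}M,3h\Bigr)\lesssim\frac{\bar R(3h)}{h^4\log^2n}.
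\]
Here $\bar R$ is the average with weights proportional to $\nu_r\nu_{r'}$. The shifts satisfy $|r-r'|/M\le M^{-0.05}\le t_*$. This proves (\ref{second}). \done

\subsection*{Web Appendix D}
\subsubsection*{Proof of Theorem 1}

{\it Step 1: counting patterns.} Almost surely, only compatible patterns contribute to (\ref{Theta}). There are at most $J^{|\cD|}$ grid samples. If a compatible pattern has $S\subset\cT$, then $S\subset\Sigma(x')$ for one of them. By Lemma 3(b), every compatible pattern therefore has
\[
|S|\le m+1,\qquad \rho(S)\le G,\qquad h(S)\le\eps G^{0.9}.
\]
Moreover, for each order of revelation, at most $J^{|\cD|}2^{m+1}$ compatible patterns have $S\subset\cT$. Averaging over the order gives
\begin{equation}\label{mass}
\sum_{\rm compatible}\pi(S)\le c^{m+1}.
\end{equation}

Every triple in a compatible pattern has length at least $M/G$. Suppose a position $k$ belongs to a triple of $\cT$ of at least this length. Then $k$ is revealed before the next $\lceil M/(2G)\rceil-1$ positions on at least one side. This has probability at most $4G/M$. A union bound over $k\in\cD$, with $\min(1,G/M)\le(G/M)^{0.9}\le\eps G^{0.9}$, gives
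\begin{equation}\label{badmass}
\sum_{{\rm compatible},\ V(S)\cap\cD\ne\emptyset}\pi(S)\le c^{m+1}\min(1,\eps G^{0.9}).
\end{equation}

{\it Step 2: bias.} By independence of the groups, $\E_X\Theta$ is obtained from (\ref{Theta}) by replacing $Z^0$ with $z$ and $\hat F$ with $\E_X\hat F$. We compare it with (\ref{expansion}), separating three kinds of pattern.

First, consider patterns for which $V(S)$ meets $\cD$. By (\ref{Z}) and (\ref{mean}), the coefficient of $\pi(S)$ in either sum is at most $c^{m+1}(1+\delta^2/\eps)$ in absolute value. By (\ref{badmass}), these patterns contribute at most $c^{m+1}(\eps G^{0.9}+\delta^2/\eps)$.

Second, patterns with $h(S)>1$ appear only in (\ref{expansion}), and only if $\eps G^{0.9}>1$. By (\ref{mass}), they contribute at most $c^{m+1}\eps G^{0.9}$.

Every other compatible pattern has $y=x|_{V(S)}$ and appears in both sums. For it, $|\prod_{k\in V(S)}z_k(y_k)-1|\le c^{m+1}\Delta$, and (\ref{mean}) applies with $x'=x$. Using (\ref{mass}) again, we conclude that
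\begin{equation}\label{bias}
|\E_X\Theta-f_M(x)|\le c^{m+1}\bigl\{\delta+\delta^2/\eps+\eps G^{0.9}+R(t,3\eps G^{0.9})\bigr\}.
\end{equation}

If every $W_i$ exceeds $2/M$, then $x$ and $X$ have the same route, and $|\sigma_i/M-\tau_i|\le1/M$ for all $i$. Otherwise $G\ge M$. Hence
\[
|f_M(x)-f(X)|\le(G/M)^{0.9}+R(t,2/M).
\]
By Lemma 2, $\E_XQ$ is bounded and equals $1+O(\delta)$. Also $Q$ and $\Theta$ are independent under $\E_X$. So the right side of (\ref{bias}), with a larger $c$, bounds $|\E_X(Q\Theta)-f(X)|$. Since $\delta\le\eps+\delta^2/\eps$, Lemmas 1 and 2 give
\begin{equation}\label{biasfinal}
\E|\E_X(Q\Theta)-f(X)|\lesssim\eps .
\end{equation}

{\it Step 3: second moment.} Let $N$ be the number of group 0 visits. By Lemma 3(d), at most $\sum_r\binom Nr8^r=9^N$ terms of (\ref{Theta}) are nonzero. Write $\Phi(S,y)$ for the inner sum in (\ref{Theta}). The Cauchy--Schwarz inequality gives
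\[
\Theta^2\le9^N\sum_{(S,y):\,h(S)\le1}\pi(S)^2\prod_{k\in V(S)}Z^0_k(y_k)^2\ \Phi(S,y)^2 .
\]
A Poisson variable $Y$ with mean $\mu$ satisfies $\E9^Y=e^{8\mu}$ and $\E[9^YY^2]=e^{8\mu}(9\mu+81\mu^2)$. The counts $N^0_{jk}$ are independent, each has mean at most $L/M$, and their total mean is at most $L$. Hence
\[
\E_X\Bigl[9^N\prod_{k\in V(S)}Z^0_k(y_k)^2\Bigr]\le c\,(cM)^{|V(S)|},
\]
and the left side is zero for incompatible patterns. The factor $\Phi$ is independent of group 0. Apply Lemma 3(c) to one factor $\pi(S)$, and (\ref{mass}) to the other. With (\ref{second}), this gives
\[
\E_X\Theta^2\le c^{m+1}\max\ \rho(S)^3\Bigl\{\frac{M^{0.3}}{h(S)^2}+\frac{\bar R(3h(S))}{h(S)^4\log^2n}\Bigr\},
\]
where the maximum is over compatible patterns with $h(S)\le1$. For these, $\rho=\rho(S)$ satisfies $1\le\rho\le G$ and $\rho^{0.3}\le\eps^{-1/3}$. Thus
\[
\frac{\rho^3}{h(S)^2}=\eps^{-2}\rho^{1.2}\le\eps^{-7/3}G^{0.9},\qquad \frac{\rho^3}{h(S)^4}=\eps^{-4}\rho^{-0.6}\le\eps^{-4}.
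\]
Also $\bar R(3h(S))\le\bar R(3\eps G^{0.9})$. Lemmas 1 and 2 now yield
\begin{equation}\label{varfinal}
\E(Q\Theta)^2\lesssim M^{0.3}\eps^{-7/3}+\frac{\eps^{-3}}{\log^2n}\lesssim n\eps^2 .
\end{equation}
The last step holds because the second term equals $n\eps^2$, which is $n^{3/5}$ up to logarithms, while the first is $n^{13/24}$ up to logarithms.

{\it Step 4: conclusion.} Given the first half, the terms $Q\Theta$ are independent and identically distributed. Truncation to $[0,1]$ does not increase the error. By (\ref{biasfinal}) and (\ref{varfinal}),
\[
\E|\hat\theta-\theta|\le\E|\E_X(Q\Theta)-f(X)|+c\{\E(Q\Theta)^2/n\}^{1/2}\lesssim\eps .
\]
For $\hat\vartheta$, replace both $F$ and $\hat F_h$ by the indicator that the route read on $V(S')$ lies in $\mathcal E$. Lemma 3(a) gives the analogue of (\ref{expansion}), and the bounds in Lemma 4 hold trivially. The same four steps apply. \done

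\subsubsection*{Proof of Corollary 1}

Let $\hat r=\min(1,\hat\theta/\hat\vartheta)$, so that $\hat r\hat\vartheta=\min(\hat\theta,\hat\vartheta)$. Since $\theta=\min(\theta,\vartheta)$, we have $|\hat r\vartheta-\theta|\le|\hat\theta-\theta|+2|\hat\vartheta-\vartheta|$. Divide by $\vartheta$ and apply Theorem 1. \done

\subsection*{Web Appendix E}
\subsubsection*{Proof of Theorem 2}

In this proof, constants may also depend on $p$. Let $h=\eps$. Fix a smooth $\zeta$ supported in $[-1,1]$ with $\zeta'(0)=1$, and put
\[
\Psi(w)=\kappa h^2\zeta((w-t)/h),\qquad \eta=\Psi''+\Psi' ,
\]
where $\kappa>0$ is a small constant. Under $P_0$, the $p+1$ waiting times are independent standard exponentials. Under $P_1$, the last one has density $e^{-w}+\eta(w)$ instead. For small $\kappa$, this is a probability density with hazard at most 2. So both laws, restricted to $[0,1]$, belong to $\mathcal P^0$.

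The function $b(w)=\Pr[\tau_p\le1-w]$ is the same under both laws. It is Lipschitz and $b(t)>0$. Hence
\begin{equation}\label{sep}
\theta(P_1)-\theta(P_0)=\int_0^t\eta(w)b(w)\,dw=\kappa b(t)h+O(h^2).
\end{equation}

To bound the divergence, we give the statistician more information. Continue the process beyond time 1. Reveal $\tau_1,\dots,\tau_{p-1}$, extend the visits to time $\tau_{p-1}+1$, and report at each visit the number of transitions so far. After shifting time by $\tau_{p-1}$, the informative part of the data is as follows. A unit Poisson process $\mathcal V$ on $[0,1]$ cuts $(0,\infty)$ into cells. We observe $\mathcal V$ and the cells $I,I'$ that contain the entry and exit times.

Under $P_0$, these two times have joint density $e^{-u'}$ on $0<u<u'$. Under $P_1$, the density is increased by
\[
e^{-u}\eta(u'-u)=\partial_u\partial_{u'}D(u,u'),\qquad D(u,u')=-e^{-u}\Psi(u'-u).
\]
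So $(P_1-P_0)(I\times I')$ is the mixed difference of $D$ over the corners of $I\times I'$, with $D=0$ at infinite corners. It vanishes unless some corner $(u,u')$ has $|u'-u-t|\le h$.

Put $\ell=\min(|I|,1)$ and $\ell'=\min(|I'|,1)$. We have $|D|\lesssim h^2$, its first derivatives are $O(h)$, and its mixed derivative is $O(1)$. Thus
\[
|(P_1-P_0)(I\times I')|\lesssim\min(\ell,h)\min(\ell',h).
\]
If $I$ equals or precedes $I'$, then $P_0(I\times I')\gtrsim\ell\ell'$. All other rectangles have probability zero under both laws. Each rectangle therefore contributes at most $ch^4/\{(\ell+h)(\ell'+h)\}$ to the chi-square divergence given $\mathcal V$.

Let $\mathcal V_0=\mathcal V\cup\{0\}$, and let $Y(u)=1+\sum_{v\in\mathcal V_0\setminus\{u\}}(|v-u|+h)^{-1}$. Each corner belongs to at most four rectangles. The divergence for one individual thus satisfies
\[
\chi^2\lesssim h^4\,\E\sum_{u,u'\in\mathcal V_0:\ |u'-u-t|\le h}Y(u)Y(u').
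\]
By the Mecke formula (Last and Penrose, 2017, Theorem 4.4), the sum over distinct points of $\mathcal V$ has the expectation of an integral over $(u,u')$, with those points added to $\mathcal V$. On the band of integration, $u'-u\ge t/2$. Consequently,
\[
\int_0^1\frac{dv}{|v-u|+h}\lesssim\log\frac1h,\qquad \int_0^1\frac{dv}{(|v-u|+h)(|v-u'|+h)}\lesssim\log\frac1h ,
\]
and the first bound also holds with $u'$ in place of $u$. The integrand is therefore at most $c\{\log(1/h)+(u+h)^{-1}\}\log(1/h)$, where the term $(u+h)^{-1}$ comes from the point $v=0$. Its integral over the band is $O(h\log^2(1/h))$. For pairs with $u=0$, there is no term $v=0$ in $Y(u)$, and integration over $u'$ gives the same order. Hence
\[
\chi^2\lesssim h^5\log^2(1/h)\lesssim1/n .
\]
The divergence for $n$ individuals is $(1+\chi^2)^n-1$, which is bounded by a constant $\alpha$. Every test between $P_0$ and $P_1$ then has maximal error probability at least $e^{-\alpha}/4$ (Tsybakov, 2009, Theorem 2.2). With (\ref{sep}), this proves the lower bound. The final claim follows from Theorem 1. \done

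\subsubsection*{Proof of Theorem 3}

Under $P_0$, let the transition times form a unit Poisson process. Choose disjoint intervals $O_1,\dots,O_{K+1}$ of equal positive length inside $(t/2,t)$. Let $N_i$ count the transitions in $O_i$, and put
\[
g_i=I[N_i=0]-\kappa\,I[N_i\text{ is even}],\qquad \kappa=P_0[N_i=0\mid N_i\text{ is even}]\in(0,1).
\]
Let $g_0$ indicate that exactly one transition occurs outside these intervals, and that it occurs before $t/2$. Put $g=\prod_{i=0}^{K+1}g_i$. For each $i\ge1$, the variable $g$ has conditional mean zero given the parity of $N_i$ and all transitions outside $O_i$. Define $P_1$ by $dP_1/dP_0=1+g/3$.

This density lies in $[2/3,4/3]$. For any event $E$ determined by the history at time $s$, the $P_1$-expectation of $I[E]$ times the number of transitions in $(s,s+u]$ is at most $\frac43uP_0(E)\le2uP_1(E)$. So (A1) holds with $L=2$.

Any $K$ time points miss some $O_i$. The stages at these points are then determined by the parity of $N_i$ and the transitions outside $O_i$. Hence $P_0$ and $P_1$ give the same joint distribution of the stages at any $K$ times. The law of the data under a schedule with at most $K$ visits depends on the process only through these joint distributions. So it is the same under $P_0$ and $P_1$.

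On $\{g\ne0\}$, the event $\{m\ge2,\ \tau_2-\tau_1\le t\}$ occurs exactly when some $N_i$ is positive. Since $g$ has mean zero, the probability of this event under $P_1$ minus that under $P_0$ equals
\[
-\tfrac13(1-\kappa)^{K+1}P_0[g_0=1,\ N_1=\dots=N_{K+1}=0],
\]
which is not zero. \done

\end{document}
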